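\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rco}{\mathcal{R}_{\rm co}}
\newcommand{\Cco}{C_{\rm co}}
\newcommand{\Cdf}{C_{\rm DF}}

\begin{document}

\title{Gaussian State-Dependent Relay Channel with an Informed Relay: Capacity Results with Feedback and Suboptimality of Decode-and-Forward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian state-dependent relay channel in which the interference is known non-causally only at the relay, and the relay also sends a private message to the destination. Suppose first that the relay hears the past outputs of the destination, either through feedback or because the two receivers have the same noise. Under an explicit inequality, we prove that the capacity region is the same as if the relay knew the source's message in advance. With unit noise at the destination, relay power $P_2$ and interference power $Q$, the inequality holds whenever $P_2\ge1$, $Q\ge10(1+P_2)$, and the relay hears the source at a signal-to-noise ratio (SNR) of at least $3P_2/2$. The region is achieved by letting the relay transmit a noisy prediction of a codeword that it has not yet decoded. No Decode-and-Forward (DF) scheme achieves it. For $Q\ge3(1+P_2)$ we also determine, apart from one equality case, when some source--relay link of finite SNR gives the known-message capacity for the source's message. Finally, for the physically degraded channel without feedback, we give an explicit condition under which DF is strictly suboptimal.
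\end{abstract}

\section{Introduction}
In the relay channel \cite{CE}, one node helps a source to reach a destination. The Relay Channel with Private Messages (RCPM) \cite{TN} lets this node carry traffic of its own. The State-Dependent RCPM (SD-RCPM) of Akhbari, Mirmohseni and Aref \cite{AMA} adds a random state, about which the nodes have unequal Channel State Information (CSI). That work derives achievable regions with compress-and-forward and compares them with Decode-and-Forward (DF). Two questions lie behind the comparison: what is the capacity when only one node is informed, and how should the relay operate?

In this paper, we address these questions for the Gaussian SD-RCPM whose state is an additive interference known non-causally only at the relay. We keep the source's message to the destination and the relay's private message. The third message of \cite{AMA}, from the source to the relay, is not included.

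Without state, DF achieves the capacity of physically degraded relay channels and of relay channels with feedback \cite{CE}. Combined with Dirty Paper Coding (DPC) \cite{Costa}, it remains optimal on the degraded Gaussian channel when both the source and the relay are informed \cite{KSS}. For the informed relay alone, the closest work is that of Zaidi, Kotagiri, Laneman and Vandendorpe \cite{ZKLV}. They give a DF lower bound and an upper bound, which meet in special cases of the degraded Gaussian channel. To our knowledge, it has remained open whether DF is optimal there in general. A natural benchmark is the region $\Rco$ of Somekh-Baruch, Shamai and Verd\'u \cite{SSV}. It is the capacity region when the informed node is given the other node's message before transmission starts.

A real relay has to learn that message over the channel. In DF, the source reserves part of its power for new information, and the relay cannot be coherent with that part. Here, we introduce a Predict-and-Forward (PF) scheme in which the relay is coherent with the whole source signal. The relay sends an unbiased prediction of the next source block. When it hears the destination's output, its prediction error is made of past destination noise. This error colors the noise without increasing its entropy, so the power spent on it is recovered by DPC. Our results are as follows.
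\begin{itemize}
\item With feedback to the relay, or with the same noise at both receivers, the capacity region equals $\Rco$ under an explicit inequality (Theorem \ref{th:cap}). Corollary \ref{co:reg} verifies the inequality on two simple parameter ranges.
\item No DF scheme reaches the largest source rate of $\Rco$. On the degraded channel of \cite{ZKLV}, without feedback, PF strictly beats every DF scheme under an explicit condition (Theorem \ref{th:df} and Corollary \ref{co:deg}).
\item For the source's message, with feedback and sufficiently strong interference, our inequality is sharp in the limit of a strong source--relay link (Theorem \ref{th:conv}). When its limiting form is strictly violated, no link of finite SNR can replace advance knowledge of the message.
\end{itemize}

Several ingredients come from earlier work. The outer bound is that of \cite{SSV}, which we reprove in the presence of feedback. Backward decoding is due to Willems, and is used with an informed relay in \cite{ZKLV}. Unstable linear recursions and all-pass noise shaping are familiar from feedback coding \cite{SK,Kim}, although our source has no feedback. Lapidoth and Wigger \cite{LW} showed that decoding is not always the best use of feedback to one encoder of a Gaussian multiple-access channel without state.

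Section \ref{sec:def} defines the model, and Section \ref{sec:pf} presents PF. Section \ref{sec:cap} gives the capacity region, Section \ref{sec:df} treats DF, and Section \ref{sec:conv} proves the converse for strong links. Section \ref{sec:ex} contains examples.

\section{Preliminaries and Definitions}\label{sec:def}
Logarithms are natural, and $\Gamma(x)=\frac12\log(1+x)$. For random sequences of length $n$, we write $\langle U,V\rangle_n=\frac1n\sum_i\E U_iV_i$ and $\|U\|_n^2=\langle U,U\rangle_n$. The outputs at the relay and the destination are
\begin{equation}
Y_{2,i}=X_{1,i}+S_i+Z_{2,i},\qquad Y_{3,i}=X_{1,i}+X_{2,i}+S_i+Z_{3,i}.
\end{equation}
The state is i.i.d.\ $\Nc(0,Q)$. The noise pairs are i.i.d., zero-mean, jointly Gaussian and independent of the state, with $\E Z_3^2=1$.

The messages $W=W_{13}$ and $W_{23}$ are independent and uniform, with rates $R_{13}$ and $R_{23}$. The source input is a function of $W$. The relay input $X_{2,i}$ is a function of $W_{23}$, the whole sequence $S^n$, and the relay's observations before time $i$. The power constraints are $\|X_k\|_n^2\le P_k$, and $P_1,P_2,Q>0$. The destination decodes both messages from $Y_3^n$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability. The capacity $C$ is the supremum of the achievable $R_{13}$ when $W_{23}$ is absent.

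We consider two classes of channels.

\emph{Feedback class.} The relay observes both $Y_2$ and $Y_3$. Put $\varrho=\E Z_2Z_3$ and $\sigma_2^2=\E Z_2^2$. If the noise covariance is nonsingular, let $g=1+(1-\varrho)^2/(\sigma_2^2-\varrho^2)$. We also allow $Z_2=Z_3$. Then $g=1$ and no feedback link is needed, since $Y_3=Y_2+X_2$. In this class we set $\nu=0$.

\emph{Degraded class.} The relay observes only $Y_2$, and $Z_3=Z_2+Z'$, where $Z'\sim\Nc(0,\nu)$ is independent of $Z_2$ and $0\le\nu<1$. Here $g=1/(1-\nu)$.

The relay can subtract $S$ and $X_2$ and decorrelate its noises. In both classes its observations are therefore equivalent to
\begin{equation}\label{eq:looks}
A_i=X_{1,i}+Z_i,\qquad A_i'=\sqrt{g-\tfrac1{1-\nu}}\,X_{1,i}+\Xi_i ,
\end{equation}
where $Z_3=Z+Z'$, and $Z,Z',\Xi$ are independent Gaussians with variances $1-\nu,\nu,1$. Thus the relay hears the source at SNR $gP_1$.

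\begin{remark}
Partial CSI at the relay, in the sense of \cite{AMA}, is covered as well. If the relay knows a variable $S_2$ jointly Gaussian with $S$, then $\E[S|S_2]$ is the known state, and the remainder is added to both noises. In particular, an interference-limited channel with partial CSI has $Z_2=Z_3$.
\end{remark}

Let $T_0=1+P_2$. A \emph{pair} is a point $(c,\alpha)$ with $c\ge0$, $0\le\alpha\le1$ and $c^2P_1+\alpha^2Q\le P_2$. For a pair, define
\begin{equation}
T=T_0-c^2P_1-\alpha^2Q,\quad Q'=(1-\alpha)^2Q,\quad V=(1+c)^2P_1+T+Q',\quad K=\frac{TV}{T+Q'} .
\end{equation}
The region $\Rco$ of \cite{SSV} is the union, over all pairs, of the sets of nonnegative rates with
\begin{equation}\label{eq:co}
R_{23}\le\tfrac12\log T,\qquad R_{13}+R_{23}\le\tfrac12\log K .
\end{equation}
Let $\Cco=\max\frac12\log K$. A pair is \emph{efficient} if no other pair increases one of $T$ and $K$ without decreasing the other. By compactness, the efficient pairs suffice in the union. Finally, let
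\begin{equation}\label{eq:B}
B=\frac{(T-1)\,\big(T-(1+c)^2\big)^+}{c^2\,T}\quad(c>0),\qquad B=\infty\quad(c=0).
\end{equation}

\section{SD-RCPM with Predict-and-Forward Relaying}\label{sec:pf}
\begin{theorem}\label{th:pf}
Fix $0\le P_0<P_1$, $c_0,c\ge0$, $\alpha\in[0,1]$, $\beta>1$ and $|\gamma|<1$. Put $p=P_1-P_0$, $Q'=(1-\alpha)^2Q$ and
\[
\zeta=c\beta-(1+c)\gamma,\qquad \tau=T_0-c_0^2P_0-c^2p-\alpha^2Q,\qquad U=(1+c_0)^2P_0+(1+c)^2p .
\]
Assume that
\begin{equation}\label{eq:peak}
\max_{|z|=1}\left|\frac{1+\zeta z}{1-\gamma z}\right|^2\le\tau ,
\end{equation}
and that one of the following holds:

(i) $\nu=0$, in which case $\Lambda=1$;

(ii) $\gamma=0$ and $\zeta<1$, in which case $\Lambda=1+\nu(1-\nu)\zeta^2/(1-\zeta^2)$.

\noindent Then the capacity region contains all nonnegative rates satisfying
\begin{align}
R_{13}&\le\Gamma\Big(\Big[\frac1{gp}+\frac1{\beta^2-1}\Big]^{-1}\Big),\label{eq:in1}\\
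R_{23}&\le\tfrac12\log(\tau/\Lambda),\label{eq:in2}\\
R_{13}+R_{23}&\le\tfrac12\log(\tau/\Lambda)+\Gamma\Big(\frac U{\tau+Q'}\Big).\label{eq:in3}
\end{align}
\end{theorem}

\begin{remark}
The power $P_0$ belongs to an ordinary DF layer. This layer is needed only in Section \ref{sec:df}. The capacity results use $P_0=0$.
\end{remark}

\begin{IEEEproof}
Transmission takes $J+1$ frames. A frame has slots $b=0,\dots,L$ of $m$ symbols each, followed by a number of silent slots that does not depend on $L$. We let $m$, $L$ and $J$ tend to infinity, in this order. In frame $j$ the source sends $w_j=(w_j',w_j'')$, whose parts have rates $R'$ and $R''$. The values $w_0$ and $w_{J+1}$ are fixed. We call $w'_{j-1}$ the \emph{key} of frame $j$.

Let $M$ be the $(L+1)\times(L+1)$ lower triangular Toeplitz matrix of the power series
\[
\frac{1+\zeta z}{1-\gamma z}=1+\frac{c(\beta-\gamma)z}{1-\gamma z},
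\]
and let $\Sigma=(1-\nu)MM^{\mathsf T}+\nu I$. The norm of $M$ is at most the maximum modulus of the series on the unit circle, and this maximum is at least $1$. Hence \eqref{eq:peak} gives $\Sigma\preceq\tau I$. We also have
\begin{equation}\label{eq:det}
\det\Sigma\le\Lambda^{L+1}.
\end{equation}
In case (i), this holds because $\det M=1$. In case (ii), $\Sigma$ is tridiagonal. Its successive pivots $1+d_b$ satisfy $d_0=0$ and
\[
d_b=(1-\nu)\zeta^2\,\frac{\nu+d_{b-1}}{1+d_{b-1}}\le\nu(1-\nu)\zeta^2+\zeta^2d_{b-1},
\]
so that $1+d_b\le\Lambda$ for all $b$.

\textit{Random Coding (independently for each frame):}

1) For $b=1,\dots,L$, draw $e^{mr_b}$ codewords with i.i.d.\ $\Nc(0,p(1-\beta^{-2}))$ entries, and one vector $\xi_b$ with i.i.d.\ $\Nc(0,P_0)$ entries. Draw also one vector $x_{L+1}$ with i.i.d.\ $\Nc(0,p)$ entries. The message $w_j$ selects a codeword $u_b$ from each of the $L$ codebooks. Define, backwards in time,
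\begin{equation}\label{eq:ar}
x_b=u_b+x_{b+1}/\beta,\qquad b=L,\dots,1 .
\end{equation}
Each $x_b$ has i.i.d.\ $\Nc(0,p)$ entries.

2) For each key value $k$ and each slot $b$, draw an independent, uniformly distributed $m\times m$ orthogonal matrix $O_b(k)$.

3) Draw a DPC code for the vector channel
\begin{equation}\label{eq:dpc}
\theta_b+(1-\alpha)s_b+n_b,\qquad b=0,\dots,L,
\end{equation}
with input $\theta$ and known white Gaussian state $s$. The Gaussian noise $n$ is i.i.d.\ within a slot and has covariance $\Sigma$ across slots. Diagonalizing $\Sigma$ gives independent scalar dirty paper channels. On the channel with noise variance $\lambda$, use Costa's random Gaussian code \cite{Costa} with power $\tau-\lambda$. These codes are independent and isotropic, and each has an input asymptotically orthogonal to its state. Thus, in probability, the empirical covariance of $\theta$ across slots tends to $\tau I-\Sigma$, and its empirical correlation with $s$ tends to zero. Any number of nats below $\frac m2\log(\tau^{L+1}/\det\Sigma)$, by a margin linear in $m$, can be sent reliably.

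\textit{Encoding (in frame $j$):}
The relay knows the key from the previous frame. Both nodes multiply their slot-$b$ vectors by $O_b(w'_{j-1})$, and the relay applies the inverse matrix to the state and to its observations. We describe the frame in these coordinates, in which the state and the noises remain i.i.d.\ Gaussian.

1) The source sends $x_1/(\beta-\gamma)$ in slot $0$, and $\xi_b+x_b$ in slot $b\ge1$.

2) The relay encodes $w''_{j-1}$ and its private message for the frame into $\theta$. It sends $\theta_0-\alpha s_0$ in slot $0$. In slot $b\ge1$ it sends
\[
c_0\xi_b+c\hat x_b-\alpha s_b+\theta_b .
\]
To form the prediction $\hat x_b$, let $a_b$ be its observation $A$ in slot $b$, with $\xi_b$ subtracted if $b\ge1$. Then
\begin{equation}\label{eq:obs}
\hat x_1=(\beta-\gamma)a_0,\qquad \hat x_{b+1}=\gamma\hat x_b+(\beta-\gamma)a_b-\beta u_b ,
\end{equation}
where $u_b$ is decoded at the end of slot $b$.

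A node that would exceed its energy budget for the frame stays silent for the rest of the frame. We analyze the system in which no node is silenced and all earlier decisions are correct. It coincides with the actual system until the first error or silencing.

Put $e_0=0$ and $e_b=\hat x_b-x_b$ for $b\ge1$. By \eqref{eq:ar} and \eqref{eq:obs},
\[
e_{b+1}=\gamma e_b+(\beta-\gamma)z_b,\qquad b\ge0 .
\]
Therefore $n_b=ce_b+z_b+z_b'$ satisfies $n=Mz+z'$. It has covariance $\Sigma$ and is independent of $s$, $\theta$, $x$ and $\xi$. Since $\Sigma_{bb}$ is $1$ plus the variance of $ce_b$, the empirical power of $ce_b+\theta_b$ tends to $\tau-1$. So the relay's empirical power tends to $P_2$ in each slot $b\ge1$, and the source's tends to $P_1$. With enough silent slots to pay for slot $0$, the probability of silencing tends to zero.

\textit{Decoding:}

1) At the end of slot $b\ge1$, the relay knows $u_1,\dots,u_{b-1}$. By \eqref{eq:ar}, for $1\le l\le b$ the vector $x_l$ equals $\beta^{l-b}x_b$ plus a known vector. Combining $A$ and $A'$ from these slots gives $x_b$ in white Gaussian noise of variance $1/F_b$, where $F_b=g\sum_{l=0}^{b-1}\beta^{-2l}$. Treating $x_{b+1}/\beta$ as further Gaussian noise, the relay decodes $u_b$ if
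\[
r_b<\frac12\log\frac{1+pF_b}{1+pF_b/\beta^2}.
\]
As $b\to\infty$, we have $F_b\to g\beta^2/(\beta^2-1)$, and this bound tends to the right side of \eqref{eq:in1}. So the relay learns $w_j$ if $R'+R''$ is below that value.

2) The destination decodes the frames backwards. In frame $j$ it knows $w_j$, and hence $v_b=(1+c_0)\xi_b+(1+c)x_b$. In slot $b\ge1$ it has received
\[
y_b=O_b(w'_{j-1})\big(v_b+(1-\alpha)s_b+\theta_b+n_b\big).
\]
Let $r^2=U/(U+\tau+Q')$, with $r>0$, and fix a small $\epsilon>0$. The destination looks for a unique key $k$ such that, for every $b=1,\dots,L$, the cosine of the angle between $O_b(k)v_b$ and $y_b$ is at least $r-\epsilon$. For the true key, these cosines tend to $r$. For any other key, the vectors $O_b(k)v_b$ have independent uniform directions, which are independent of the received vectors. By the spherical cap bound, such a key passes with probability at most $(1-(r-\epsilon)^2)^{L(m-1)/2}$. Hence the key is decoded if
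\[
R'<-\tfrac12\log(1-r^2)=\Gamma\big(U/(\tau+Q')\big).
\]

3) Knowing the key, the destination undoes the rotations and subtracts the $v_b$ and the source's slot-$0$ signal. What remains is exactly \eqref{eq:dpc}. By \eqref{eq:det}, it decodes $w''_{j-1}$ and the private message if $R''+R_{23}<\frac12\log(\tau/\Lambda)$. It now knows $w_{j-1}$ and moves to frame $j-1$.

Eliminating $R'$ and $R''$ gives \eqref{eq:in1}--\eqref{eq:in3}. The power constraints hold for every realization of the random code, so a good deterministic code exists.
\end{IEEEproof}

\section{SD-RCPM with Feedback to the Relay}\label{sec:cap}
\begin{theorem}\label{th:cap}
In both classes, the capacity region is contained in $\Rco$. In the feedback class, if a pair satisfies
\begin{equation}\label{eq:cond}
(K-1)\Big(\frac1{gP_1}+\frac1B\Big)\le1 ,
\end{equation}
then all its rates \eqref{eq:co} are achievable. Consequently, in the feedback class, $C=\Cco$ if a maximizer of $K$ satisfies \eqref{eq:cond}, and the capacity region equals $\Rco$ if every efficient pair does.
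\end{theorem}

\begin{IEEEproof}
\textit{Achievability.} Use Theorem \ref{th:pf}(i) with $P_0=0$, so that $\tau=T$. If $c=0$, take $\gamma=0$ and let $\beta\to\infty$. If $c>0$, then \eqref{eq:cond} forces $B>0$, that is, $\sqrt T>1+c$. Take
\[
\gamma=-\frac1{\sqrt T},\qquad \beta=\frac{T-1-c}{c\sqrt T}>1 .
\]
Then $\zeta=\sqrt T$, and the filter in \eqref{eq:peak} has constant modulus $\sqrt T$ on the unit circle. Also $\beta^2-1=B$. The bounds \eqref{eq:in2} and \eqref{eq:in3} become \eqref{eq:co}, and \eqref{eq:cond} makes \eqref{eq:in1} redundant.

\textit{Converse.} Given a code, let
\[
\bar X_2=\E[X_2^n|W],\qquad a_n=-\langle X_2,S\rangle_n/Q,\qquad N'=X_2-\bar X_2+a_nS+Z_3 .
\]
Put $T_n=\|N'\|_n^2$ and $q_n=(1-a_n)^2Q$. Then
\[
Y_3=(X_1+\bar X_2)+(1-a_n)S+N',
\]
and the three terms are orthogonal under $\langle\cdot,\cdot\rangle_n$. Since $Z_{3,i}$ is independent of $(X_{2,i},W,S^n)$,
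\[
1\le T_n\le T_0-\|\bar X_2\|_n^2-a_n^2Q .
\]
Conditioning on the past noises shows that $h(Y_3^n|W,W_{23},S^n,\Xi^n)\ge h(Z_3^n)$. Fano's inequality then gives, with $\epsilon_n\to0$,
\[
n(R_{23}-\epsilon_n)\le I(W_{23};Y_3^n|W,S^n)\le h(N'^n)-h(Z_3^n)\le\tfrac n2\log T_n ,
\]
and
\begin{align}
n(R_{13}+R_{23}-\epsilon_n)&\le h(Y_3^n)-h(Y_3^n|W,W_{23},\Xi^n)\nonumber\\
&\le h(Y_3^n)-h(Z_3^n)-h(S^n)+h(S^n|Y_3^n,W,\Xi^n).\label{eq:sum}
\end{align}
Estimating $S$ linearly from $Y_3-X_1-\bar X_2$ yields
\begin{equation}\label{eq:var}
h(S^n|Y_3^n,W,\Xi^n)\le\frac n2\log\Big(2\pi e\,\frac{QT_n}{T_n+q_n}\Big).
\end{equation}
With the Gaussian bound on $h(Y_3^n)$, we obtain
\begin{equation}\label{eq:out}
R_{13}+R_{23}-\epsilon_n\le\frac12\log T_n+\Gamma\Big(\frac{\|X_1+\bar X_2\|_n^2}{T_n+q_n}\Big).
\end{equation}
The right side increases with $T_n$ and decreases with $q_n$. Take $c=\|\bar X_2\|_n/\sqrt{P_1}$ and $\alpha=\min\{|a_n|,1\}$. Then $T_n\le T$, $q_n\ge Q'$ and $\|X_1+\bar X_2\|_n^2\le(1+c)^2P_1$. This gives \eqref{eq:co} up to $\epsilon_n$, and compactness completes the proof.
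\end{IEEEproof}

\begin{corol}\label{co:reg}
In the feedback class, the capacity region equals $\Rco$ in each of the following cases:

(a) $P_2\ge1$, $Q\ge10(1+P_2)$ and $gP_1\ge\frac32P_2$;

(b) $Q>(1+P_2)^2/P_2$, and $P_1$ exceeds a threshold that depends only on $P_2$ and $Q$.
\end{corol}

\begin{IEEEproof}
Direct differentiation gives
\begin{equation}\label{eq:der}
\frac{\partial\log K}{\partial c}=2P_1\Big[\frac1V-\frac{cQ'}{T(T+Q')}\Big],\qquad
\frac{\partial\log K}{\partial\alpha}=2Q\Big[\frac1{T+Q'}-\frac1V-\frac\alpha T\Big].
\end{equation}
Both derivatives are nonnegative at an efficient pair. Otherwise the corresponding variable is positive, and lowering it would increase both $T$ and $K$.

The second derivative gives $\alpha(T+Q')\le T$. If $\alpha<1$, this means $\alpha(1-\alpha)Q\le T$, so $\alpha Q\le T_0$. If $\alpha=1$, then $Q\le P_2$ and the same bound holds. For $Q'>0$, the first derivative gives the remaining bounds in
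\begin{equation}\label{eq:eff}
\alpha\le\frac{T_0}Q,\qquad c\le\frac{T(T+Q')}{Q'V}=\frac{T^2}{Q'K}\le\frac T{Q'},\qquad c^2K\le\frac{T^3}{Q'^2},\qquad c^2P_1\le\frac{T^2(T+Q')}{4Q'^2}.
\end{equation}
Here we used $K\ge T$ and $V^2\ge4P_1(T+Q')$.

In case (a), \eqref{eq:eff} gives $\alpha\le0.1$, $Q'\ge8T$, $c\le1/8$ and $(1+c)^2\le1.27$. It also gives $\alpha^2Q\le0.1T_0$ and $c^2P_1\le0.036T$. Since $T_0\ge2$, we get $T\ge1.73$. Therefore
\[
\frac{K-1}{gP_1}=\frac{T-1}{gP_1}+\frac{(1+c)^2T}{g(T+Q')}\le\frac23+0.142,\qquad
\frac KB\le\frac{T^2}{64(T-1)(T-1.27)}\le0.14 .
\]
The sum is less than $1$, so \eqref{eq:cond} holds.

In case (b), let $P_1\to\infty$. The following estimates are uniform over efficient pairs. By \eqref{eq:eff}, $Q'\ge q=(Q-T_0)^2/Q>0$ and $c=O(1/P_1)$. Hence $T\ge T_0-T_0^2/Q-o(1)$, which stays above $1$ by a fixed margin. It follows that $1/B=O(P_1^{-2})$ and $K/P_1\le T_0/(T_0+q)+o(1)$. So \eqref{eq:cond} holds for large $P_1$.
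\end{IEEEproof}

\section{SD-RCPM with Decode-and-Forward Relaying}\label{sec:df}
Call a sequence of codes \emph{of DF type} if there are functions $f_n$ such that
\[
\|X_2-f_n(W,W_{23},S^n)\|_n\to0 .
\]
This includes every full or partial DF scheme with per-codeword power constraints and vanishing error probability at the relay, whatever codebooks it uses. Define
\begin{equation}\label{eq:df}
\Cdf=\max\min\Big\{\Gamma\big(g(1-\rho^2)P_1\big),\ \frac12\log T+\Gamma\Big(\frac{(1+2\rho c+c^2)P_1}{T+Q'}\Big)\Big\},
\end{equation}
where the maximum is over pairs $(c,\alpha)$ and $\rho\in[0,1]$. This is the Gaussian DF rate of \cite{ZKLV} in our notation.

\begin{theorem}\label{th:df}
The following hold in both classes.

(a) Codes of DF type achieve only rates $R_{13}\le\Cdf$, and $\Cdf<\Cco$.

(b) Suppose that $\Cdf<\Gamma(gP_1)$, and that some maximizer in \eqref{eq:df} satisfies
\begin{equation}\label{eq:crit}
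T>1\qquad\text{and}\qquad\nu<\frac{Q'}{T(T+Q')} .
\end{equation}
Then $C>\Cdf$.
\end{theorem}

We use the following lemma here and in Section \ref{sec:conv}. It says that a signal which can be predicted well carries little information.

\begin{lemma}\label{le:pred}
Consider a sequence of codes whose source rates tend to $R$. Let
\[
\mathbf A_i=\mathbf vX_{1,i}+\mathbf G_i+\boldsymbol\Delta_i ,
\]
where $\mathbf v$ is a fixed vector, the $\mathbf G_i$ are i.i.d.\ standard Gaussian vectors, and each coordinate of $\boldsymbol\Delta$ has $\|\cdot\|_n\to0$. Let $\Theta$ be independent of $W$. Assume that $W$ can be decoded reliably from $(\mathbf A^n,\Theta)$ and that $h(\mathbf A^n|W,\Theta)=h(\mathbf G^n)$. Let $\hat X_i$ be a function of $(\mathbf A^{i-1},\Theta)$ such that $X_{1,i}-\hat X_i$ is independent of $\mathbf G_i$, and suppose that $\|X_1-\hat X\|_n^2\to d$. Then $R\le\Gamma(|\mathbf v|^2d)$.
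\end{lemma}

\begin{IEEEproof}
By Fano's inequality,
\[
nR-o(n)\le h(\mathbf A^n|\Theta)-h(\mathbf G^n)\le\sum_ih(\mathbf A_i-\mathbf v\hat X_i)-h(\mathbf G^n).
\]
The time-averaged second-moment matrix of $\mathbf A_i-\mathbf v\hat X_i$ tends to $I+d\,\mathbf v\mathbf v^{\mathsf T}$, whose determinant is $1+|\mathbf v|^2d$. The Gaussian entropy bound and the concavity of $\log\det$ give the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:df}]
We start with an observation. If $\rho>0$ and $c=0$, the second term in \eqref{eq:df} can be strictly increased. Raise $c$ to a small $\epsilon$ and, if $T=1$, lower $\alpha$ by $O(\epsilon^2)$ to remain feasible. The gain is linear in $\epsilon$, and the loss is $O(\epsilon^2)$. Taking $\rho=1$ shows that every maximizer of $K$ has $c>0$.

(a) Pass to a subsequence along which $a_n$ converges and
\[
\|X_1\|_n^2\to p_1\le P_1,\qquad \|\bar X_2\|_n\to\ell=c\sqrt{P_1},\qquad \langle X_1,\bar X_2\rangle_n\to\rho\,\ell\sqrt{p_1}.
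\]
Set $\rho=0$ if $\ell p_1=0$. Then \eqref{eq:out} gives the second term of \eqref{eq:df}, with $|\rho|$ in place of $\rho$.

Let $\hat X_{2,i}=\E[X_{2,i}|W,Z^n,\Xi^n]$. This averages the relay's encoding function over $(S^n,W_{23})$, so it is a function of $(A^{i-1},A'^{\,i-1})$. For codes of DF type, $\|\hat X_2-\bar X_2\|_n\to0$, because both sequences approach $\E[f_n|W]$. Apply Lemma \ref{le:pred} to the observations \eqref{eq:looks}, scaled to unit noise, with $\boldsymbol\Delta=0$ and $\Theta=(S^n,W_{23},Z'^{\,n})$. Take $\hat X=(\rho\sqrt{p_1}/\ell)\hat X_2$, or $\hat X=0$ if $\ell=0$. Here $|\mathbf v|^2=g$ and $d=(1-\rho^2)p_1$, which gives the first term of \eqref{eq:df}.

The second term is at most $\frac12\log K$. If $\Cdf\ge\Cco$, a maximizer in \eqref{eq:df} would therefore maximize $K$, so it would have $c>0$ and then $\rho=1$. The first term would be zero, which is a contradiction.

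(b) Let $(c_*,\alpha,\rho)$ be the maximizer, with associated values $T$ and $Q'$. Since $\Cdf>0$, we have $\rho<1$. We also have $c_*\rho>0$. Otherwise, we could move $\rho$ to a small positive value and, if $c_*=0$, use the observation above. Both terms would then exceed $\Cdf$, because $\Cdf<\Gamma(gP_1)$.

Put $p_*=(1-\rho^2)P_1$ and $c_0=c_*/\rho$. For small $\epsilon>0$, apply Theorem \ref{th:pf}(ii) with
\[
p=p_*+\epsilon,\qquad c=\frac{c_0\epsilon}{p},\qquad \beta^2-1=\frac{g\,p_*\,p}{\epsilon},\qquad\gamma=0 .
\]
The right side of \eqref{eq:in1} equals $\Gamma(gp_*)$, which is the first term of \eqref{eq:df}. The sum $\tau+U$ equals $T+(1+2\rho c_*+c_*^2)P_1$ for every $\epsilon$. Moreover,
\[
\tau=T+c_0^2\epsilon+O(\epsilon^2),\qquad \zeta^2=gc_0^2\epsilon+O(\epsilon^2),\qquad \log\Lambda=\nu c_0^2\epsilon+O(\epsilon^2),
\]
where we used $\nu(1-\nu)g=\nu$ in both classes. Since $T>1$, condition \eqref{eq:peak} holds strictly and $\tau>\Lambda$ for small $\epsilon$. The right side of \eqref{eq:in3} exceeds the second term of \eqref{eq:df} by
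\[
\frac{c_0^2\epsilon}2\Big(\frac1T-\frac1{T+Q'}-\nu\Big)+O(\epsilon^2),
\]
which is positive by \eqref{eq:crit}. Fix such an $\epsilon$ and increase $p$ slightly, keeping $c_0,c,\alpha$ and $\beta$ fixed. Now both \eqref{eq:in1} and \eqref{eq:in3} allow a rate above $\Cdf$.
\end{IEEEproof}

\begin{corol}\label{co:deg}
In the degraded class, let $\nu(1+P_2)<1$ and $P_1>(1-\nu)P_2$. For all sufficiently large $Q$, no sequence of codes of DF type achieves the capacity.
\end{corol}

\begin{IEEEproof}
The choice $c=\alpha=\rho=0$ shows that $\Cdf\ge\Gamma(P_2)$. As $Q\to\infty$, we have $Q'\ge(\sqrt Q-\sqrt{P_2})^2\to\infty$, so the second term of \eqref{eq:df} is $\frac12\log T+o(1)$ uniformly. Hence $\Cdf\to\Gamma(P_2)<\Gamma(gP_1)$, and $T\to1+P_2$ at every maximizer. Thus \eqref{eq:crit} holds for large $Q$, and Theorem \ref{th:df} applies.
\end{IEEEproof}

\begin{remark}
If $gP_1\le P_2$, then $C=\Gamma(gP_1)$. The converse is Lemma \ref{le:pred} with $\hat X=0$. Achievability is Theorem \ref{th:pf} with $P_0=c=\alpha=\gamma=0$ and $\beta\to\infty$. So in the feedback class with $P_2\ge1$ and $Q\ge10(1+P_2)$, the capacity $C$ is now known for all $gP_1$ outside the interval $(P_2,\frac32P_2)$.
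\end{remark}

\section{SD-RCPM with a Strong Source--Relay Link}\label{sec:conv}
As $g\to\infty$, the rate $\Cdf$ tends to $\Cco$, but it never equals $\Cco$. In the same limit, condition \eqref{eq:cond} becomes $K-1\le B$. We now show that this threshold belongs to the channel and not only to our scheme.

\begin{theorem}\label{th:conv}
In the feedback class, let $Q\ge3(1+P_2)$. Then $K$ has a unique maximizer $(c,\alpha)$. Evaluate $K$ and $B$ there.

(a) If $K-1<B$, then $C=\Cco$ whenever $gP_1\ge(K-1)B/(B-K+1)$.

(b) If $K-1>B$, then $C<\Cco$ for every finite $g$.
\end{theorem}

\begin{remark}
The idea for (b) is that the relay of an optimal code turns one Gaussian observation of $X_1$ into two things: an unbiased prediction of $X_1$, and another Gaussian observation of $X_1$. After a small top-up, the new observation can be fed to a second copy of the relay, and so on. Averaging the predictions of many copies contradicts Lemma \ref{le:pred} unless $K-1\le B$.
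\end{remark}

The proof uses the conditional entropy power inequality and two published facts.

(F1) If $\mu$ is a law on $\mathbb R^n$, it has a coupling with $\Nc(0,\sigma^2I)$ whose mean squared distance is at most $2\sigma^2D(\mu\|\Nc(0,\sigma^2I))$. For $n=1$, the monotone coupling has this property \cite{Tal}.

(F2) If $H^*\sim\Nc(0,\sigma^2I)$ is independent of $Y$, the density $f$ of $Y+H^*$ satisfies $|\nabla\log f(x)|\le(3|x|+4\E|Y|)/\sigma^2$ \cite{PW}.

\begin{IEEEproof}
Write $\log K=\log V+\log(1-Q'/(T+Q'))$. On the convex set of pairs, $V$ and $\sqrt{Q'}$ are affine, and $T+Q'$ is concave. Hence $\log K$ is concave. Since $Q>P_2$, we have $Q'>0$. Along a segment on which $c$ varies, $T+Q'$ is strictly concave. Along a segment on which only $\alpha$ varies, $\log V$ is strictly concave. So the maximizer is unique.

The maximizer is efficient, and it has $c>0$ by the proof of Theorem \ref{th:df}. By \eqref{eq:eff}, $\alpha\le1/3$, so $Q'\ge T$. Part (a) follows from Theorem \ref{th:cap}.

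For (b), suppose that $C=\Cco$ for some finite $g$. Take codes whose rates tend to $\Cco$ and whose error probabilities tend to zero. We prove that $K-1\le B$. Let $\Omega=(W,\Xi^n)$, and recall that $Z_3=Z$ in this class.

\textit{1) The residual is nearly white and Gaussian.}
All inequalities in the converse of Theorem \ref{th:cap} are asymptotically tight. By uniqueness of the maximizer and strict monotonicity in \eqref{eq:out},
\[
a_n\to\alpha,\qquad T_n\to T,\qquad \|\bar X_2\|_n\to c\sqrt{P_1},\qquad \|X_1+\bar X_2\|_n\to(1+c)\sqrt{P_1}.
\]
Since $\|X_1\|_n^2\le P_1$, it follows that $\|\bar X_2-cX_1\|_n\to0$. Define
\[
\hat X_i=(X_{2,i}+\alpha S_i)/c,\qquad e_i=\hat X_i-X_{1,i},\qquad N_i=ce_i+Z_i .
\]
Then $\|N-N'\|_n\to0$. Hence $\|N\|_n^2\to T$, $\langle N,S\rangle_n\to0$ and $\|e\|_n^2\to\sigma_e^2=(T-1)/c^2$.

Let $S'=(1-\alpha)S$ and $\tilde Y=S'+N=Y_3-(1+c)X_1$. Put $\lambda=Q'/(T+Q')$, $H=S'-\lambda\tilde Y$ and $\sigma^2=\lambda T$. Then $\|H\|_n^2\to\sigma^2$. Tightness in \eqref{eq:var} gives $h(H^n|\tilde Y^n,\Omega)=\frac n2\log(2\pi e\sigma^2)+o(n)$. So the average divergence of the conditional law of $H^n$ given $(\tilde Y^n,\Omega)$ from $\Nc(0,\sigma^2I)$ is $o(n)$.

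By (F1), there is a vector $H^*\sim\Nc(0,\sigma^2I)$, independent of $(\tilde Y^n,\Omega)$, with $\|H-H^*\|_n\to0$. For any fixed $\kappa$,
\begin{equation}\label{eq:cont}
h(\kappa\tilde Y\pm H|\Omega)=h(\kappa\tilde Y+H^*|\Omega)+o(n).
\end{equation}
To see this, let $f$ be the conditional density of $\kappa\tilde Y\pm H^*$ given $\Omega$. The left side equals $-\E\log f(\kappa\tilde Y\pm H)$ minus a divergence, which is $o(n)$ by data processing. By (F2) and the Cauchy--Schwarz inequality, replacing $H$ with $H^*$ changes this expectation by $o(n)$.

Now $S'=\lambda\tilde Y+H$ is white Gaussian and independent of $\Omega$. By \eqref{eq:cont}, the normalized entropy power of $\lambda\tilde Y+H^*$ given $\Omega$ tends to $Q'$. Put $\omega=(1-\lambda)/\lambda=T/Q'\le1$. The vector $(1-\lambda)\tilde Y+H^*$ has the conditional law of $\omega(\lambda\tilde Y+H^*)$ plus independent white Gaussian noise of variance $(1-\omega^2)\sigma^2$. By the entropy power inequality, its entropy power is asymptotically at least
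\[
\omega^2Q'+(1-\omega^2)\sigma^2=T .
\]
Since $N=(1-\lambda)\tilde Y-H$ and $\|N\|_n^2\to T$, a second use of \eqref{eq:cont} gives
\begin{equation}\label{eq:white}
\E\,D\big(P_{N^n|\Omega}\,\|\,\Nc(0,TI)\big)=o(n).
\end{equation}

\textit{2) A causal Gaussian version of the residual.}
Let $F_i$ be the conditional distribution function of $N_i$ given $(\Omega,N^{i-1})$. It is continuous because of the term $Z_i$. By causality, it depends on $\Xi^n$ only through $\Xi^{i-1}$. Put $Z_i^*=\Phi^{-1}(F_i(N_i))$, where $\Phi$ is the standard normal distribution function. Then $Z_i^*$ is standard normal and independent of $(\Omega,N^{i-1})$. So the sequence $Z^*$ is i.i.d.\ and independent of $\Omega$. By (F1), the chain rule and \eqref{eq:white},
\begin{equation}\label{eq:coup}
\|N-\sqrt T\,Z^*\|_n\to0,\qquad \frac1n\sum_i\E\big(\E[e_i|\Omega,N^{i-1}]\big)^2\to0 .
\end{equation}
The second limit follows from the first, since $c\,\E[e_i|\Omega,N^{i-1}]=\E[N_i-\sqrt TZ_i^*|\Omega,N^{i-1}]$.

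\textit{3) A chain of relays.}
Let $t=T/(1+c)^2$. Fix an integer $k\ge2$ and a number $\delta\in(0,1)$ with $\delta\ge1-1/t$. Then $\eta=1-\delta-(1-\delta)^2t\ge0$.

Run $k$ copies of the relay encoder with the same $\Omega$. Copy $l$ uses $A'$, a fresh independent state sequence $S^{(l)}$, and the observation $A^{(l)}=X_1+Z^{(l)}$. It produces $\hat X^{(l)}$, $e^{(l)}$, $N^{(l)}$ and $Z^{*(l)}$ as above. Let $Z^{(1)}=Z$ and
\[
Z^{(l+1)}=(1-\delta)\sqrt t\,Z^{*(l)}+\sqrt\delta\,G^{(l)}+\sqrt\eta\,\Upsilon^{(l)},
\]
where $G^{(l)}$ and $\Upsilon^{(l)}$ are fresh i.i.d.\ standard normal sequences. Each $Z^{(l)}$ is i.i.d.\ standard normal and independent of $(\Omega,S^{(l)})$. So each copy has the same law as the original relay.

For $l<k$, define the top-up observation
\[
\tilde A^{(l)}=\sqrt\delta\,X_1+G^{(l)}+\Delta^{(l)},\qquad \Delta^{(l)}=\frac{1-\delta}{\sqrt\delta\,(1+c)}\big(\sqrt T\,Z^{*(l)}-N^{(l)}\big).
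\]
By \eqref{eq:coup}, $\|\Delta^{(l)}\|_n\to0$. Since $A^{(l)}+c\hat X^{(l)}=(1+c)X_1+N^{(l)}$, substitution gives
\begin{equation}\label{eq:chain}
A^{(l+1)}=\frac{1-\delta}{1+c}\big(A^{(l)}+c\hat X^{(l)}\big)+\sqrt\delta\,\tilde A^{(l)}+\sqrt\eta\,\Upsilon^{(l)} .
\end{equation}

\textit{4) Application of Lemma \ref{le:pred}.}
Take
\[
\mathbf A=(A^{(1)},A',\tilde A^{(1)},\dots,\tilde A^{(k-1)}),\qquad \mathbf G=(Z,\Xi,G^{(1)},\dots,G^{(k-1)}),
\]
so that $|\mathbf v|^2=g+(k-1)\delta$. Let $\Theta$ consist of all the $S^{(l)}$ and $\Upsilon^{(l)}$. We check the hypotheses in turn.

The message is decodable, because $Y_3^n$ can be formed from $A^{(1)}$, $A'$ and $S^{(1)}$. Given $(W,\Theta)$, each $\Delta^{(l)}$ is a function of $(Z,\Xi,G^{(1)},\dots,G^{(l-1)})$. The chain rule over the coordinates of $\mathbf A$ then gives $h(\mathbf A^n|W,\Theta)=h(\mathbf G^n)$.

Use the predictor $\frac1k\sum_l\hat X_i^{(l)}$. By \eqref{eq:chain} and the causality of the relay, it is a function of $(\mathbf A^{i-1},\Theta)$. By the causality noted in step 2, its error is a function of $(W,\Theta,\mathbf G^{i-1})$, so it is independent of $\mathbf G_i$.

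It remains to find the mean squared error. For $l<l'$, the variable $e_i^{(l')}$ is a function of $\Omega$, the first $i-1$ symbols of $N^{(l)}$, and fresh variables independent of copy $l$. By \eqref{eq:coup} and the Cauchy--Schwarz inequality, $\langle e^{(l)},e^{(l')}\rangle_n\to0$. So $d=\sigma_e^2/k$, and Lemma \ref{le:pred} gives
\[
K-1\le\big(g+(k-1)\delta\big)\,\sigma_e^2/k .
\]
Let $k\to\infty$ and then $\delta\downarrow(1-1/t)^+$. We obtain $K-1\le\sigma_e^2(1-1/t)^+=B$, which proves (b).
\end{IEEEproof}

\section{Gaussian Examples}\label{sec:ex}
\emph{1) Independent noises.} Take the Gaussian channel of \cite{AMA} with independent unit noises, an informed relay, and feedback to the relay. Then $g=2$. If $P_1=P_2\ge1$ and $Q\ge10(1+P_2)$, Corollary \ref{co:reg} shows that the whole $(R_{13},R_{23})$ capacity region is $\Rco$.

\emph{2) Moderate interference, no feedback link.} Let $Z_2=Z_3$, $P_1=73.5$, $P_2=13$ and $Q=24.5$. At $(c,\alpha)=(1/7,3/7)$ we have $T=Q'=8$, $V=112$, $K=56$ and $B=287$. Both derivatives in \eqref{eq:der} vanish, so this pair maximizes the concave function $\log K$. The left side of \eqref{eq:cond} is $55/73.5+55/287<0.95$. Hence $C=\frac12\log56$ exactly. For comparison, \eqref{eq:df} evaluates to about $\frac12\log52$, and the capacity without interference is $\frac12\log74.5$.

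\emph{3) A weak relay.} In the feedback class, let $P_1=1$, $P_2=0.1$ and $Q=10$. If $T=1$ at the maximizer, then $B=0$. Otherwise the first derivative in \eqref{eq:der} vanishes, so $c\ge1/V>1/13$. Then $(1+c)^2>1.1\ge T$, and again $B=0$. By Theorem \ref{th:conv}, $C<\Cco$ for every source--relay link of finite SNR.

\section{Conclusion}
For the Gaussian SD-RCPM with an informed relay that hears the destination, we determined the $(R_{13},R_{23})$ capacity region under condition \eqref{eq:cond}. In that range, having to learn the source's message costs the relay nothing, although every DF scheme pays for it. For the source's message and $Q\ge3(1+P_2)$, the condition is sharp in the limit of a strong source--relay link, apart from the case $K-1=B$. We also showed that DF can be strictly suboptimal on the physically degraded channel without feedback. We have not determined the capacity in general when \eqref{eq:cond} fails or when $\nu>0$, and we have not treated causal CSI or a private message from the source to the relay.

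\begin{thebibliography}{99}
\bibitem{CE} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{TN} R. Tannious and A. Nosratinia, ``Relay channel with private messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{AMA} B. Akhbari, M. Mirmohseni, and M. R. Aref, ``State-dependent relay channel with private messages with partial causal and non-causal channel state information,'' arXiv:1006.2565, 2010.
\bibitem{Costa} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{KSS} Y.-H. Kim, A. Sutivong, and S. Sigurj\'onsson, ``Multiple user writing on dirty paper,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004.
\bibitem{ZKLV} A. Zaidi, S. P. Kotagiri, J. N. Laneman, and L. Vandendorpe, ``Cooperative relaying with state available noncausally at the relay,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010; arXiv:0911.4704.
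\bibitem{SSV} A. Somekh-Baruch, S. Shamai (Shitz), and S. Verd\'u, ``Cooperative multiple-access encoding with states available at one transmitter,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{SK} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, 1966.
\bibitem{Kim} Y.-H. Kim, ``Feedback capacity of stationary Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{LW} A. Lapidoth and M. A. Wigger, ``On the Gaussian MAC with imperfect feedback,'' arXiv:0902.0947, 2009.
\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
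\end{thebibliography}

\end{document}
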